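# Skyline with Imprecise Comparisons at Optimal Accuracy and Polylogarithmic Latency

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider computing the skyline of $n$ objects with $d$ features from comparisons that may be answered adversarially whenever two values are within a threshold. Comparisons are sent to the crowd in batches. We count comparisons (*cost*) and batches (*latency*), and treat local computation as free. The best accuracy that a deterministic algorithm can guarantee is a 1-covering, 2-succinct skyline. The published algorithm with this accuracy has quadratic cost and linear latency in the worst case.

We give a deterministic algorithm with the same accuracy, cost $O((dn)^{3/2}\log^{11}n)$, and latency $O(\log^9 n)$. For every fixed $d\ge2$, this cost is within a polylogarithmic factor of the deterministic optimum, even if unlimited latency is allowed. We also sort deterministically with the optimal error 2 and the optimal cost $O(n^{3/2})$ in 12 batches, whereas the standard algorithm can need $\Omega(\sqrt n)$. This yields a 2-covering, 2-succinct skyline with cost $O(dn^{3/2})$ and latency 12.

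**CCS CONCEPTS.** Information systems → Crowdsourcing; Theory of computation → Parallel algorithms.

**KEYWORDS.** Skyline algorithms; threshold model; latency; sorting in rounds

## 1 INTRODUCTION

Suppose that we want to shortlist photographs by color, sharpness, and composition. A natural shortlist is the *skyline*: the photographs that no other photograph surpasses in all three respects. When the features have no recorded values, we can ask people to compare photographs in pairs. Their answers are reliable for clear differences and unreliable for small ones.

The *threshold model* of Ajtai et al. [2] describes such workers. A comparison is correct if the two values differ by more than $\delta$, and arbitrary otherwise. Anagnostopoulos, Fazzone, and Vettraino [4] introduced the skyline problem in this model, with two measures of accuracy. *Covering* bounds, in units of $\delta$, how far the output can fall short of a skyline point. *Succinctness* bounds how badly an output point can be dominated.

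They also evaluate algorithms by cost and latency. Latency matters because a crowd can answer many questions at once, but each dependent batch means another wait. Both of their algorithms with bounded covering and succinctness have polynomial worst-case latency.

There are two causes. First, both algorithms call 2-Sort [2], which picks each pivot from a sample of $O(\sqrt n)$ elements. If the workers make every pivot lose to everything outside its sample, the recursion has depth $\Omega(\sqrt n)$. Second, the more accurate algorithm, SingleDim, selects its output one element at a time. It compares each selected element with all remaining candidates before it selects the next.

Asking every possible question removes the waiting, at quadratic cost. We show that optimal accuracy, nearly optimal cost, and low latency can be achieved together.

| Algorithm | Covering | Succinctness | Worst-case cost | Worst-case latency |
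|---|---|---|---|---|
| SortedDims [4] | 2 | 2 | $O(dn^{3/2})$ | $\Omega(\sqrt n)$ |
| Corollary 4.5 | 2 | 2 | $O(dn^{3/2})$ | 12 |
| SingleDim [4], $d\ge2$ | 1 | 2 | $\Omega(n^2)$ | $\Omega(n)$ |
| Theorem 4.11 | 1 | 2 | $O((dn)^{3/2}\log^{11}n)$ | $O(\log^9n)$ |

**Contributions.** All results concern deterministic algorithms and adversarial answers. (1) We sort with optimal error and asymptotically optimal cost in a constant number of batches. (2) We compute a skyline of optimal accuracy with cost $(dn)^{3/2}\log^{O(1)}n$ and a polylogarithmic latency that depends on neither $d$ nor the output size. (3) We show that, for fixed $d\ge2$, additional latency can save at most a polylogarithmic factor of this cost.

## 2 RELATED WORK

Ajtai et al. [2] proved that deterministic sorting with error $2\delta$ costs $\Theta(n^{3/2})$. Shen, Sheng, and Wu [13] had obtained this bound for the equivalent problem of finding a sorted sequence of kings in a tournament. Acharya et al. [1] showed that randomized quicksort is cheaper if all answers are fixed in advance. We make no such assumption.

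Counting batches of comparisons goes back to Valiant [15]. Bollobás and Thomason [6] studied parallel sorting with exact comparisons and short chains of inference. With adversarial comparisons, Gopi et al. [7] studied maximum selection in rounds. The closest work on sorting is by Trevisan [14], whose deterministic $r$-round algorithms have cost $r\,n^{1+O(1/r)}$ and an error that grows linearly with $r$. Ismaili Alaoui, Lachish, and Mande [11] use two batches to find a vertex that reaches almost all of a tournament in two steps. We need such a guarantee for every pair.

For crowdsourced skylines, Asudeh et al. [5] considered error-free answers, and Groz and Milo [9] and Groz et al. [8] considered independent random errors. Our starting point is [4]. That paper states a lower bound of $\Omega(dn^{4/3})$ for $d\ge2\log_2n$, and an output-sensitive lower bound for outputs containing no dominated points. Covering and succinctness do not impose the latter requirement, and neither do we.

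We borrow several ideas. Sorting along one dimension first comes from SingleDim [4]. The rare outcomes in Lemma 4.2 resemble the majority-vote technique of exact learning [10]. The potential in Lemma 4.6 is the usual one for fractional covering [12, 16]. The adversary in Section 5 is that of [2, 13].

## 3 MODEL AND PROBLEM DEFINITION

### 3.1 The Skyline Problem

The input is a set $\mathcal U$ of $n$ elements. Each element $x$ has hidden real values $x_1,\dots,x_d$, with no ties within a dimension. The skyline $\mathcal T$ consists of the elements $t$ for which no $x$ satisfies $x_i>t_i$ for all $i\in[d]$.

### 3.2 The Threshold-Error Model

We rescale so that every threshold equals 1. A comparison of $x$ and $y$ in dimension $i$ returns a winner. We write $x\succ_i y$ if $x$ wins, and this guarantees only that $x_i\ge y_i-1$. The workers may see a whole batch before answering it. No comparison is repeated: if an algorithm needs an answer again, it uses the stored one.

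We say that $x$ *defeats* $y$ if $x=y$ or if we have obtained $x\succ_i y$ for every $i$. A *round-robin* on a set compares all its pairs.

### 3.3 Basic Results on the Threshold Model

A list has *error 2* in dimension $i$ if $x_i\ge y_i-2$ whenever $x$ precedes $y$.

**Theorem 3.1 ([2]).** *Listing elements by decreasing number of wins in a round-robin gives error 2. No deterministic sorting algorithm has smaller error, and error 2 requires $\Omega(n^{3/2})$ comparisons.*

A *test* is a pair $(p,J)$ with $p\in\mathcal U$ and $\emptyset\ne J\subseteq[d]$. An element $x$ *passes* it if $x=p$ or $x\succ_i p$ for all $i\in J$, and *fails* it otherwise. Running a test on an element takes at most $d$ comparisons. When there is a single dimension, we identify the test with $p$.

**Lemma 3.2.** *If $x$ passes $(p,J)$ and $e$ fails it, then $x_i\ge e_i-2$ for some $i\in J$.*

*Proof.* For some $i\in J$ we have $p\succ_i e$, so $x_i\ge p_i-1\ge e_i-2$. ∎

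A test is *$\alpha$-balanced* on $X$ if at least $\alpha|X|$ elements of $X$ pass it and at least $\alpha|X|$ fail it.

**Lemma 3.3.** *Consider a round-robin on $X$ in one dimension.*

*(a) For $j>0$, fewer than $2j$ elements $p$ satisfy $1+\mathrm{wins}(p)<j$.*

*(b) If $|X|\ge2$, at least half of the elements of $X$ are $1/8$-balanced on $X$.*

*Proof.* Any $k\ge1$ elements include one with at least $(k-1)/2$ wins and one with at least $(k-1)/2$ losses. This gives (a).

For (b), let $z=|X|$. Fewer than $z/4+1$ tests are failed by fewer than $z/8$ elements. The number passed by fewer than $z/8$ elements is zero or less than $z/4-1$. The sum is at most $z/2$ for $z\ge4$, and at most 1 for $z\in\{2,3\}$. ∎

We also use two elementary facts.

**Lemma 3.4.** *(a) If each of $f\ge1$ sets contains at least a $\rho$ fraction of a finite ground set, then some set of size at most $1+\rho^{-1}\ln f$ meets all of them.*

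*(b) If $M\ge k$ slots are dealt cyclically to $k$ owners, then any $M/2$ or more slots involve at least $k/4$ owners.*

*Proof.* (a) The expected number of sets missed by $j$ uniform samples is at most $fe^{-\rho j}$, which is below 1 for $j>\rho^{-1}\ln f$ (see [3]). (b) Each owner has at most $\lceil M/k\rceil\le2M/k$ slots. ∎

### 3.4 Skyline Under the Threshold Model

We use the four measures of [4].

**Covering.** An output $\mathcal S\subseteq\mathcal U$ is *$a$-covering* if every $t\in\mathcal T$ has an $x\in\mathcal S$ with $x_i\ge t_i-a$ for all $i$.

**Succinctness.** It is *$c$-succinct* if for all $x\in\mathcal S$ and $t\in\mathcal T$ there is an $i$ with $x_i\ge t_i-c$.

**Cost.** This is the worst-case number of comparisons.

**Latency.** This is the worst-case number of batches. Each batch may depend on the answers to earlier batches only.

Computation between batches is free. In particular, the sets given by Lemma 3.4(a) depend only on answers already received, and can be found deterministically by exhaustive search. Throughout, $L=\lceil\ln n\rceil$.

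## 4 ALGORITHMS

We first present the sorting algorithm, which gives covering 2. The remaining subsections build the algorithm with covering 1.

### 4.1 Algorithm BatchSort

Here there is one dimension. We assume that $n$ exceeds a suitable constant, since otherwise one round-robin suffices. We also assume that $n=b^4$ for an integer $b$, by adding simulated elements far below the real ones.

To *split* a set is to route each of its elements to a leaf of a binary decision tree of tests, with all outcomes on its path known. The elements at a leaf form a *class*. Order the leaves so that passing comes before failing. By Lemma 3.2, concatenating lists of error 2 for the classes gives a list of error 2. Our aim is therefore to split $\mathcal U$ into classes of size at most $\sqrt n$.

**Lemma 4.1.** *After a round-robin on a set $Q$ of $b^2$ elements, there is a set of $O(b)$ tests, called the* net *of $Q$, that contains a $1/16$-balanced test for every $X\subseteq Q$ with $|X|\ge bL^2$.*

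*Proof.* By Hoeffding's inequality and a union bound over $p\in Q$, each such $X$ has a multiset sample $X'$ of size $O(L)$ on which every test $p\in Q$ has the same passing fraction as on $X$, up to $1/32$.

Let $B(X')$ be the set of $p\in Q$ that are $3/32$-balanced on $X'$. By Lemma 3.3(b), it contains at least an $L^2/(2b)$ fraction of $Q$. All its members are $1/16$-balanced on $X$. There are $e^{O(L^2)}$ possible samples, so Lemma 3.4(a) gives $O(b)$ tests that meet every $B(X')$. ∎

The next lemma is the main step. We prepare tests separately in several districts, so that each district's tests are already known to divide that district finely. Later answers cannot undo this.

**Lemma 4.2.** *Five batches and $O(n^{3/2})$ comparisons suffice to split $\mathcal U$ into classes of size $O(n^{7/8}L^3)$.*

*Proof.* Divide $\mathcal U$ into $b$ *districts*, each consisting of $b$ *blocks* of size $b^2$.

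**Batch 1.** Run a round-robin in every block, and choose its net.

**Batch 2.** Run on every element all $O(b^2)$ net tests of its district.

Partition each district as follows. Start with one part. While some net test of the district divides a part into two sets of size at least $b^2$, divide that part. This gives at most $b$ parts, described by a decision tree with fewer than $b$ tests. For each final part $X$, every net test of the district has an outcome shared by fewer than $b^2$ elements of $X$. Fix one such outcome for each test, and call it *rare for $X$*.

**Batch 3.** Run the tests of all $b$ district trees on all elements.

The outcomes of an element select one part in every district. In its own district they select the part that contains it.

We now define *levels* of tests for each part $X$. Put $X_0=X$. For $i\ge1$, level $i$ contains one net test that is $1/16$-balanced on $X_{i-1}\cap Q$, for each block $Q$ with $|X_{i-1}\cap Q|\ge bL^2$. Let $X_i$ consist of the elements of $X_{i-1}$ with no rare outcome at level $i$. These sets are known from Batch 2.

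The *depth* $\ell(v)$ of $v\in X\cap Q$ is the least $i\ge0$ such that $v\notin X_i$ or $|X_i\cap Q|<bL^2$. By balance, at most $(15/16)^i|X\cap Q|$ elements of $X\cap Q$ have depth greater than $i$. Hence
$$\sum_v\ell(v)\le16n,\qquad H:=\max_v\ell(v)=O(L).$$

The *$i$-signature* of an element consists of its Batch 3 outcomes and its outcomes on levels $1,\dots,i$ of all $b$ parts that it selects. Each additional level involves at most $b^2$ tests in total. Signatures are nodes of a single decision tree.

**Batch 4.** Determine the $\ell(v)$-signature of every $v$. This costs at most $16nb^2$.

We claim that at most $b^3L^2$ elements of depth $i$ have a given $i$-signature $\sigma$. Those in one district all lie in the part $X$ that $\sigma$ selects there. If $\sigma$ has a rare outcome on the first $i$ levels of $X$, there are fewer than $b^2$ of them. Otherwise they all lie in $X_i$. Since their depth is $i$, each block then contains fewer than $bL^2$ of them. Summing over blocks and districts proves the claim.

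Let $A(\sigma)$ be the set of elements of depth at least $i$ with $i$-signature $\sigma$. This set is now known. Call $\sigma$ *heavy* if $|A(\sigma)|>n^{7/8}$. For each $i$ there are at most $n^{1/8}$ heavy signatures, and by the claim there are none for $i=H$. Call $v$ a *straggler* if its $\ell(v)$-signature is heavy. The claim bounds the number of stragglers by
$$(H+1)\,n^{1/8}\,b^3L^2=O(n^{7/8}L^3).$$

**Batch 5.** Determine the $H$-signature of every straggler. This costs $O(n^{7/8}L^4b^2)=O(n^{3/2})$.

Assign each element to its first signature that is not heavy, which is now known. This splits $\mathcal U$ by the tree that expands only heavy signatures. The class at $\sigma$ contains only stragglers and elements of $A(\sigma)$, which gives the size bound. Every batch costs $O(nb^2)=O(n^{3/2})$. ∎

**Lemma 4.3.** *Let $\sqrt n\le w\le n$. A set of at most $w$ elements can be split into classes of size at most $2w^2/n$ in two batches, with $O(\sqrt n)$ comparisons per element.*

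*Proof.* Form at most $2w/\sqrt n$ blocks of size at most $\sqrt n$, and run a round-robin in each. Within a block, repeatedly divide any part larger than $w/\sqrt n$ by a $1/8$-balanced test. Every part so created is larger than $w/(8\sqrt n)$, so a block uses at most $8n/w$ tests.

Run all these tests, at most $16\sqrt n$ in total, on the whole set. Elements with identical outcomes form a class, and a class has at most $w/\sqrt n$ elements in each block. ∎

**Algorithm 1: BatchSort**
```
1  Split U by Lemma 4.2
2  repeat three times: split all classes in parallel by Lemma 4.3
3  Run a round-robin in every class and order it by wins
4  return the concatenation of the classes in leaf order
```

**Theorem 4.4.** *BatchSort is deterministic and sorts with error 2, cost $O(n^{3/2})$, and latency at most 12.*

*Proof.* For large $n$, the classes after line 1 have size at most $n^{0.9}$. Line 2 reduces this bound to $2n^{0.8}$, then $8n^{0.6}$, then $128n^{0.2}$. Each of the $5+6+1$ batches costs $O(n^{3/2})$. The error bound follows from Theorem 3.1 and Lemma 3.2. ∎

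**Corollary 4.5.** *A 2-covering, 2-succinct skyline can be computed deterministically with cost $O(dn^{3/2})$ and latency at most 12.*

*Proof.* Run SortedDims [4] with BatchSort: sort all dimensions in parallel, and output the elements that no single element precedes in all $d$ lists. An omitted element is preceded in all lists by some output element, which gives covering. An output element precedes any other given element in some list, which gives succinctness. ∎

### 4.2 Certificates and Teams

Sort $\mathcal U$ in dimension 1 with BatchSort. From now on, *first* and *predecessor* refer to this list. Call $x$ *safe* if each of its predecessors is known to fail some test that $x$ is known to pass.

It suffices to find a set $\mathcal S$ of safe elements such that every element is defeated by a member of $\mathcal S$. Such a set is clearly 1-covering. It is also 2-succinct: Lemma 3.2 handles the predecessors of each $x\in\mathcal S$, and the sorted order handles the other elements.

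The first element that passes $(y,[d])$ defeats $y$, and it is safe once that test has been run on everything. So one batch of $d\binom n2$ comparisons always suffices. This is $O((dn)^{3/2})$ if $d>n$ or $n$ is bounded. We therefore assume that $d\le n$ and that $n$ is large, and set
$$s=\lceil\sqrt{dn}\,\rceil,\qquad m=\lceil n/s\rceil,\qquad\gamma=1/L,\qquad R=L^3.$$
Then $m\le s$, $dm\le2s$, $\gamma\le1/4$, and $\gamma s\ge1$.

We work with incomplete proofs of safety. A test *covers* the elements known to fail it. A *blank* is an arbitrary set of elements, and it covers its members. Blanks record work that remains to be done.

- A *cover for $x$* is a list of tests and blanks, with repetitions allowed, in which each predecessor of $x$ is covered by at least $R$ entries.
- It has *width $u$* if every blank has at most $u$ elements.
- It is a *certificate for $x$* if $x$ is known to pass all its tests.

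A *team* consists of a nonempty set $G$ of *members*, a *leader* $x$ that defeats them all, and a certificate for $x$. Different teams have disjoint member sets. The leader passes the *member test* $(y,[d])$ for every $y\in G$.

The algorithm puts every element in a team, reduces all widths to 1, and then merges teams until it can afford to finish them. Leaders change $O(L)$ times, and a new leader must build its certificate from those of earlier leaders. With $R=1$, greedy set cover could lengthen the certificates by a logarithmic factor at each change. Covering every predecessor $R$ times reduces this factor to $1+O(1/L)$, as we show next.

### 4.3 Inheriting a Certificate

**Lemma 4.6.** *Suppose that we have $k$ covers for $w$, where $1\le k\le n$, each of width $u$ and length at most $N$, with $N\ge Rs$. In $O(L^4)$ batches, each running at most $k+N/R$ tests on $w$, we can obtain one of the following:*

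*(i) a certificate for $w$ of width $u$ and length at most $(1+5\gamma)N$;*

*(ii) in each of the $k$ covers, a test that $w$ fails.*

*Proof.* For this proof, freeze the set covered by each entry at its initial value. We build a list $\Lambda$, initially empty, of blanks and passed tests. A predecessor $e$ of $w$ that is covered by $c(e)$ entries of $\Lambda$ has weight $\omega(e)=(1-\gamma)^{c(e)}$. Let $\Phi=\sum_e\omega(e)$.

A cover is *live* until we find a test in it that $w$ fails. We stop when no cover is live, which gives (ii), or when $\Phi\le(1-\gamma)^R$, which makes $\Lambda$ a certificate. Put
$$q=\lfloor\gamma N/R\rfloor\ge\frac{\gamma N}{2R},\qquad\rho=\frac{\gamma(1-\gamma)R}{N}.$$

*Choosing a group of entries.* Take a sequence of $q$ live covers, possibly with repetitions. Let $a=(1-\gamma)R\Phi/N$, and initialize residual weights to $\omega$. From each cover in turn, choose an entry that covers residual weight at least $a$. Subtract a total of exactly $a$ from the residual weights that it covers, keeping them nonnegative.

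Such an entry always exists. At most $qa\le\gamma\Phi$ is ever subtracted, so the at most $N$ entries of a cover together cover residual weight at least $R(1-\gamma)\Phi$, counted with multiplicity.

The union of any $j$ entries of the group has $\omega$-weight at least $ja$. Appending them to $\Lambda$ therefore multiplies $\Phi$ by at most $1-j\rho$.

*One batch.* If $k'$ covers are live, form $\lceil k'/q\rceil$ groups of $q$ slots and deal the slots cyclically to the live covers. Choose the entries of each group separately, as above, and run all chosen tests on $w$. There are at most $k+q$ of them.

If at least half of the entries of some group are blanks or passed tests, append those entries of one such group to $\Lambda$. Otherwise more than half of all slots hold failed tests, and at least $k'/4$ covers cease to be live by Lemma 3.4(b). The latter case occurs $O(L)$ times.

*Length.* When $\Lambda$ has length $T$, we have $\Phi\le ne^{-\rho T}\le e^{\gamma^2R-\rho T}$. Until we stop, $\Phi>(1-\gamma)^R\ge e^{-\gamma(1+\gamma)R}$. Thus, before the final batch,
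$$T<\frac{1+2\gamma}{1-\gamma}N\le(1+4\gamma)N.$$
The final batch adds at most $q\le\gamma N$ entries. Each appending batch adds at least $q/2$ entries, so there are $O(R/\gamma)=O(L^4)$ such batches. ∎

### 4.4 Forming the Teams

Let $C$ be a set on which round-robins have been run in all dimensions. For $x\in C$, write $V(x,i)=\{x\}\cup\{e\in C:x\succ_i e\}$.

**Lemma 4.7.** *There is a* probe set *$P\subseteq C$ of size $O(dL)$ such that, for every choice of dimensions $i(x)$ for $x\in P$, some $2d$ or fewer of the sets $V(x,i(x))$ have a union of size at least $|C|/4$.*

*Proof.* Let $z=|C|$. For $A\subseteq C$ with $|A|<z/4$, call $x$ *useful for $A$* if $|V(x,i)\setminus A|\ge z/(8d)$ for every $i$. Apply Lemma 3.3(a) to $C\setminus A$ in each dimension. Fewer than $z/4$ elements of $C\setminus A$ are not useful, so at least $z/2$ are useful.

At most $(zd+1)^{2d}$ such sets $A$ are unions of at most $2d$ sets $V(x,i)$. By Lemma 3.4(a), some $P$ of size $O(dL)$ contains a useful element for each of them. Start from $A=\emptyset$ and repeatedly add $V(x,i(x))$ for a useful $x\in P$. Within $2d$ steps we reach $|A|\ge z/4$. ∎

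**Lemma 4.8.** *With cost $O(dnsL^2)$ and latency $O(L)$, we can find for every $y$ either $m$ elements that defeat $y$, or a certificate for $y$ of width 1 and length $O(RsL)$.*

*Proof.* Divide $\mathcal U$ into $m$ blocks of size at most $s$, and run round-robins in all blocks and dimensions. Then process all $y$ in parallel. Keep a list of tests passed by $y$, initially just $(y,[d])$. Let $E$ be the set of predecessors of $y$ that the list does not cover.

While $|E|\ge4m$, put $z=\lfloor|E|/(4m)\rfloor$. Choose $2m$ disjoint *cells* of $z$ elements of $E$, each inside one block. This is possible because cutting $E$ into cells leaves fewer than $mz\le|E|/4$ elements over. Compare $y$ in all dimensions with the probe set of every cell. If $m$ cells contain a probe that defeats $y$, stop.

Otherwise, take $m$ cells in which every probe $x$ satisfies $y\succ_{i(x)}x$ for some $i(x)$. Then $y$ passes $(x,\{i(x)\})$. This test and $(y,[d])$ together cover $V(x,i(x))$. By Lemma 4.7, adding at most $2dm\le4s$ tests to the list removes at least $mz/4\ge|E|/32$ elements from $E$.

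There are $O(L)$ iterations, each costing $O(md^2L)=O(dsL)$ for this $y$. If the loop ends with $|E|<4m$, add a singleton blank for each element of $E$, and repeat the whole list $R$ times. ∎

### 4.5 Narrowing the Certificates

A leader can offer a narrow cover to the first few predecessors that its tests do not yet cover $R$ times. If many of them inherit a certificate and defeat the team's members, they can serve as new leaders. Otherwise their failures improve the old leader's certificate.

**Lemma 4.9.** *Let $u\ge1$ be an integer. Suppose that $h$ teams have certificates of width $2u$ and length at most $N$, with $N\ge Rs$. Their members can be regrouped into at most $h+sL+1$ teams with certificates of width $u$ and length at most $(1+5\gamma)(N+14Rs)$. This takes $O(L^4N/s)$ batches, each running $O(n(h+N/R))$ tests.*

*Proof.* Put $N'=N+14Rs$. Call an element *promoted* once we hold a certificate for it of width $u$ and length at most $(1+5\gamma)N'$.

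Consider a team with leader $x$ and members $G$. Let $K$ be its certificate with the blanks removed. The *deficit* of a predecessor of $x$ is $R$ minus the number of entries of $K$ that cover it, or zero if that is negative. A predecessor is *open* if its deficit is positive. The total deficit starts at no more than $2uN$ and never increases.

The team also keeps a set $D$, initially empty, and uses the following rule.

> If a test known to be passed by $x$ covers at least $s$ elements outside $D$, append $R$ copies of it to $K$, and add everything that it covers to $D$.

The rule needs no comparisons and applies at most $n/s\le s$ times. Hence $|K|\le N+Rs$ at all times. No element of $D$ is open.

All teams repeat the step below in lockstep. The rule is applied exhaustively before the first step and at the end of every step. At these moments,
$$\text{each test known to be passed by }x\text{ covers fewer than }s\text{ elements outside }D.\tag{1}$$

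**(a) Choose the front.** If fewer than $12su$ elements are open, partition them into at most $12s$ blanks of size at most $u$. Adding $R$ copies of each to $K$ gives a certificate for $x$ of width $u$ and length at most $N'$, and the team stops with its current members. Otherwise let the *front* $F$ consist of the first $12su$ open elements.

**(b) Offer covers.** For each $w\in F$, modify a copy of $K$ as follows:

- Delete the entries that $w$ is known to fail. There are fewer than $R$, since $w$ is open.
- For each deleted entry, add one singleton blank for every element outside $D$ that it covers. By (1), this adds at most $Rs$ entries.
- Partition $F$ into $12s$ blanks of size $u$, and add $R$ copies of each.

The result has width $u$ and length at most $N'$. To see that it is a cover for $w$, let $e$ precede $w$, and hence $x$. If $e$ is open, then $e\in F$. If $e\in D$, it is covered by $R$ copies of one test. These copies were not deleted, since fewer than $R$ entries were. In the remaining case, $e$ was covered $R$ times by $K$, and each deleted entry that covered $e$ has been replaced by a blank $\{e\}$.

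Every element that receives covers now applies Lemma 4.6 to all of them together. Afterwards, each $w\in F$ is promoted or has failed an entry of $K$ that it was not previously known to fail. In the second case its deficit has dropped. If fewer than half of the elements of $F$ are promoted, the total deficit has dropped by at least $6su$, and the team skips (c).

**(c) Run member tests.** Choose $2u$ disjoint *chunks* of $3s$ promoted elements of $F$. Form $\max(|G|,2u)$ member–chunk pairs by cycling through the members and the chunks. For each pair $(y,C)$, run $(y,[d])$ on $C$. The pair *succeeds* if at least $s$ elements pass. In that case $y$ leaves the team, and we know $s$ promoted elements that defeat it. A team with no members is discarded.

If at least half of the pairs succeed, at least a quarter of the members leave, by Lemma 3.4(b). Otherwise, by the same lemma, at least $u/2$ chunks occur in unsuccessful pairs. In each such chunk, more than $2s$ elements fail one member test, which $x$ passes. By (1), more than $s$ of them are in $D$ at the end of the step. They were open at its start, so the total deficit drops by at least $su/2$.

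*Analysis.* Each step that does not stop the team removes at least a quarter of its members or at least $su/2$ of its deficit. There are therefore $O(L+N/s)=O(N/s)$ steps, each of $O(L^4)$ batches.

A batch in (b) runs at most $n(h+N'/R)$ tests. The batch in (c) runs at most $3sn+hn$ tests, because $6su\le n$ whenever a front exists. Both bounds are $O(n(h+N/R))$.

Finally, Lemma 3.4(a) gives at most $1+(n/s)\ln n\le1+sL$ promoted elements such that every departed member is defeated by one of them. Assign each departed member to such an element to form the new teams. ∎

### 4.6 Merging the Teams

At width 1, a team could be finished by running all its tests on all elements in its blanks. Doing so for $n$ teams is too expensive. We do it only for teams whose candidate sets are disjoint, and merge the others.

**Lemma 4.10.** *Suppose that all teams have certificates of width 1 and length at most $N$, with $N\ge Rs$. In $O(L^4)$ batches, each running $O(nN)$ tests, every team can be either* finished*, by finding a safe element that defeats all its members, or merged with one other team. Merged teams have certificates of width 1 and length at most $(1+5\gamma)N$.*

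*Proof.* Consider a team with leader $x$ and certificate $\Lambda$. Let $K$ consist of the tests of $\Lambda$ and the member tests. Let $W$ be the set of predecessors of $x$ that lie in blanks, so $|W|\le N$.

The list $\Lambda$ is a cover for each $w\in W$. Every element applies Lemma 4.6 to the covers that it receives in this way. Then each team runs its member tests on its set $W$. There are at most $n$ teams and $n$ members, so each batch runs $O(nN)$ tests.

Let $W'$ consist of the elements of $W$ that obtained a certificate and passed all the team's member tests. Then
$$\text{every predecessor of }x\text{ outside }W'\text{ is known to fail a test in }K.\tag{2}$$
Indeed, a predecessor outside $W$ is covered by a test of $\Lambda$. One in $W\setminus W'$ failed a member test or had outcome (ii) in Lemma 4.6.

Choose a maximal collection of disjoint pairs of teams whose sets $W'$ intersect. Merge each pair, taking a common element as leader. That element defeats all members of both teams and has the required certificate.

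The unpaired teams have pairwise disjoint sets $W'$. Each of them runs the tests of its certificate on its set $W'$, for at most $nN$ tests in total. Let $w$ be the first element of $W'\cup\{x\}$ that passes all of $K$. It exists because $x$ passes all of $K$, and it defeats every member. By (2) and the choice of $w$, each predecessor of $w$ is known to fail a test in $K$. Thus $w$ is safe. ∎

### 4.7 Algorithm TeamSkyline

**Algorithm 2: TeamSkyline**
```
1  Sort U in dimension 1 with BatchSort
2  Apply Lemma 4.8; each y that obtains a certificate leads the team {y}
3  Group the other elements into O(sL) teams with certificates of blanks only
4  Apply Lemma 4.9 to the teams of line 3 until their width is 1
5  Apply Lemma 4.10 to all teams until every team is finished
6  return the safe elements found in line 5
```

**Theorem 4.11.** *For all $n\ge2$ and $d\ge1$, a 1-covering, 2-succinct skyline can be computed deterministically with cost $O((dn)^{3/2}\log^{11}n)$ and latency $O(\log^9n)$.*

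*Proof.* Section 4.2 handles bounded $n$ and $d>n$. In the other cases we run TeamSkyline.

Each element in line 3 is defeated by $m\ge n/s$ known elements. By Lemma 3.4(a), $1+sL$ leaders suffice. Let $u_0$ be the least power of two that is at least $n/s$. Partition the predecessors of each leader into at most $s$ blanks of size at most $u_0$, and repeat each blank $R$ times. This gives certificates of length at most $N_0=Rs$.

Line 4 has $\log_2u_0\le L$ phases. The length bounds satisfy $N_{j+1}=(1+5\gamma)(N_j+14Rs)$, so for $j\le L$,
$$N_j\le e^5(1+14j)Rs=O(RsL).$$
The number of teams in this line remains $O(sL^2)$. Each phase therefore takes $O(L^8)$ batches of $O(nsL^2)$ tests. Line 4 has latency $O(L^9)$ and cost $O(dnsL^{11})$.

Each iteration of line 5 at least halves the number of teams, so there are at most $2L$ iterations. The lengths grow by a factor of at most $e^{10}$ and remain $O(RsL)$. This line takes $O(L^5)$ batches of $O(nsL^4)$ tests.

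Lines 1 and 2 are cheaper, and $dns=O((dn)^{3/2})$. Every element ends in a finished team, so it is defeated by a safe output element. Section 4.2 gives the accuracy. ∎

## 5 LOWER BOUNDS

We first check that neither accuracy parameter can be reduced. The bound on succinctness is from [2, 4].

**Proposition 5.1.** *If a deterministic algorithm is $a$-covering and $c$-succinct on all inputs, for finite $a$ and $c$, then $a\ge1$ and $c\ge2$.*

*Proof.* Take two elements, with $x$ defeating $y$. The values of $y$ may exceed those of $x$ by almost 1 in every dimension, or lie arbitrarily far below them. If $a<1$, the first case forces $y$ into the output and the second forbids it.

Next take three elements whose answers form the same cycle in all dimensions. Covering forces some element into the output, and that element may lie almost 2 below the skyline point in every dimension. ∎

**Theorem 5.2.** *For $d\ge2$, every deterministic 1-covering, 2-succinct algorithm has cost $\Omega(n^{3/2})$, whatever its latency.*

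*Proof.* We build an oriented graph $\Gamma$, handling the queries of a batch one by one. When a pair is first queried, direct its arc away from the element with smaller current outdegree, breaking ties arbitrarily. Answer according to the reverse of $\Gamma$ in dimension 2, and according to $\Gamma$ in all other dimensions. Let $\mathrm{dist}_i$ denote directed distance in the final graph used for dimension $i$.

For any $t\in\mathcal U$, consider the values
$$x_i=-0.9\min\{3,\mathrm{dist}_i(x,t)\},$$
perturbed by less than $0.01$ to remove ties. They are consistent with all answers, and their skyline is $\{t\}$. The output $\mathcal S$ must be correct for every choice of $t$.

Covering requires an $x\in\mathcal S$ with $\mathrm{dist}_i(x,t)\le1$ in both dimensions 1 and 2, which forces $x=t$. Hence $\mathcal S=\mathcal U$. Succinctness then requires every pair to be joined in $\Gamma$, in one direction or the other, by a path of length at most 2.

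Let $\Gamma$ have $M$ arcs. Call an element *light* if its final outdegree is at most $2M/n$. At least $n/2$ elements are light. An element can acquire an arc to a light element only while its own outdegree is at most $2M/n$, so it has at most $2M/n+1$ such arcs. Counting paths of length 1 or 2 that end at light elements gives
$$M\left(\frac{2M}{n}+2\right)\ge\binom{\lceil n/2\rceil}{2}.$$
Thus $M=\Omega(n^{3/2})$. ∎

## 6 CONCLUSION AND FUTURE WORK

In the threshold model, deterministic sorting attains its optimal error and asymptotic cost in a constant number of batches. For every fixed $d\ge2$, a skyline of optimal accuracy can be computed in polylogarithmically many batches, at a cost within a polylogarithmic factor of the deterministic optimum.

These results are asymptotic. We have not optimized the constants, the logarithmic factors, or the local computation, and we make no experimental claims. Three questions remain. Can a 1-covering, 2-succinct skyline be found with cost $n^{3/2+o(1)}$ and constant latency for fixed $d$? Can the factor $d^{3/2}$ be reduced to $d$ at polylogarithmic latency? What is the least number of batches for sorting with error 2 and cost $O(n^{3/2})$?
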